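# Faster Dynamic Kernel Density Estimation and Fully Dynamic Similarity Graph Construction

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic kernel density estimation (KDE) asks us to maintain a $(1\pm\varepsilon)$-estimate of $\sum_{x\in X}k(q,x)$ for every point $q$ of a changing query set while the data set $X$ grows. For the Gaussian kernel, Laenen, Macgregor and Sun (ICML 2025) achieve amortised update time $\varepsilon^{-2}n^{0.25+o(1)}$. We reduce this to $O(\varepsilon^{-2}n^{0.0691})$. We also improve their insertion-only algorithm for approximate similarity graphs from $n^{0.25+o(1)}$ to $O(n^{0.172})$, with a stronger spectral guarantee. When points may also be deleted, we obtain update time $O(n^{1/2+\delta})$ for every $\delta>0$, and show that the exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis (SETH).

## 1 Introduction

Let $X\subset\mathbb R^d$ be a set of $n$ data points, $Q$ a set of query points, and $k$ the Gaussian kernel. The KDE problem is to approximate $\mu_q\triangleq\sum_{x\in X}k(q,x)$ for all $q\in Q$. When $Q=X$, these numbers are the degrees of the fully connected similarity graph, on which spectral clustering is based.

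Laenen, Macgregor and Sun [LMS25] proved two results for the dynamic setting. The first maintains all the estimates under insertions into $X$ and arbitrary changes to $Q$. The second maintains a sparse graph with the cluster structure of the fully connected graph, under insertions into $X$. We improve both.

| Problem | [LMS25] | This paper |
|---|---|---|
| Maintaining all KDE estimates | $\varepsilon^{-2}n^{0.25+o(1)}$ | $\varepsilon^{-2}n^{0.0691}$ (Theorem 3.1) |
| Similarity graph, insertions | $n^{0.25+o(1)}$ | $n^{0.172}$ (Theorem 4.1) |
| Similarity graph, insertions and deletions | not supported | $n^{1/2+\delta}$ (Theorem 4.1), tight under SETH (Theorem 5.1) |

Our first result exploits an imbalance. A data point is sampled for the kernel scale $n^{-a}$ with probability about $n^{-a}$, so a sampled data point can afford $n^a$ times the work of a query point. We use this both when a new query searches the old data, and when a new data point searches the old queries. One data-dependent hash tree serves both purposes. The main new step is a convexity argument that reduces the analysis of this tree to an inequality in one variable.

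For deletions, we give each vertex a sampling rate that can only increase between scheduled restarts. Positive definiteness of the kernel then shows that a point is sampled by only $\widetilde O(\sqrt n)$ vertices on average.

**Related Work.** The algorithm of [LMS25] builds on Charikar, Kapralov, Nouri and Siminelakis [CKNS20], who reduced static KDE to near neighbour search in random subsamples. They obtained the query exponent $0.25$ with data-independent hashing, and $0.173$ with data-dependent hashing. The latter is the best published static exponent we know at comparable space, and Theorem 3.1 improves on it as well.

We use their subsampling scheme, together with the asymmetric filters and recursive recentring of [AR15, ALRW17]. Asymmetric hashing was applied to static KDE in the manuscript [TST25]. As we recall its bounds, it has query exponent about $0.1865$ in linear space, and about $0.05$ with space exponent about $4.1$.

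In the dynamic setting, Liang et al. [L+22] maintain an estimator but not the estimates, and Deng et al. [D+22] maintain sparsifiers for smooth kernels. Static constructions of sparse similarity graphs appear in [SZ19, MS23, B+23]. Our samplers use the union sampling technique of [KLM89, HM19] and the tensored filters of [BDGL16, Chr17]. Closest pair problems were used for kernel lower bounds in [BIS17].

## 2 Preliminaries

Section 2.1 describes the hash functions we use, Sections 2.2 and 2.3 set up the two problems, and Section 2.4 fixes the model.

### 2.1 Gaussian Filters

Let $N$ be a growing parameter. A *filter* is a standard Gaussian vector $g$. A unit vector $u$ *passes* it at height $\sigma>0$ if $\langle g,u\rangle\ge\sigma\sqrt{2\ln N}$, which has probability at most $N^{-\sigma^2}$.

Let $\Gamma(\beta)$ be the probability that two unit vectors with inner product $\beta$ pass the same filter, at heights $\sigma$ and $\sigma'$ respectively. Define
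$$J(\beta)\triangleq\frac{(\sigma+\sigma')^2}{2(1+\beta)}+\frac{(\sigma-\sigma')^2}{2(1-\beta)}.$$
The following standard estimates are proved in Appendix A.

**Lemma 2.1.** *The function $\Gamma$ is non-decreasing, and $\Gamma(-1)=0$. If $-1<\beta<\min\{\sigma/\sigma',\sigma'/\sigma\}$, then $\Gamma(\beta)\le N^{-J(\beta)}$. Moreover, $\Gamma(\beta)\ge N^{-J(\beta)-o(1)}$, uniformly on compact subsets of $\{\sigma,\sigma'>0,\ |\beta|<1\}$.*

### 2.2 Kernel Density Estimation

We rescale space so that $k(x,y)=n^{-\|x-y\|^2}$, and write $k(q,P)\triangleq\sum_{x\in P}k(q,x)$.

Let $\delta>0$ be a small constant with $1/\delta$ an integer. The *level* of a pair $(x,y)$ is the least $a\in\{\delta,2\delta,\dots,1\}$ with $k(x,y)\ge n^{-a}$, or $1$ if there is no such $a$. Every pair of level $a$ satisfies $k(x,y)\le n^{\delta-a}$.

### 2.3 Approximate Similarity Graphs

The graph $F$ on $X$ has weights $w_F(x,y)=k(x,y)$, including the loops $k(x,x)=1$. Thus $\deg_F(x)=\mu_x\ge1$.

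For a graph $G$, let $D_G$ be its degree matrix and $\mathsf L_G$ its Laplacian. Let $\lambda_1(G)\le\lambda_2(G)\le\cdots$ be the eigenvalues of $D_G^{-1/2}\mathsf L_GD_G^{-1/2}$. The conductance of a set $S$ is $\Phi_G(S)\triangleq w_G(S,\bar S)/\min\{\mathrm{vol}_G(S),\mathrm{vol}_G(\bar S)\}$.

**Definition 2.2** ([SZ19, LMS25]). Let $S_1,\dots,S_\kappa$ be a partition of $X$ minimising $\max_i\Phi_F(S_i)$. A reweighted subgraph $G$ of $F$ with $\widetilde O(n)$ edges is an *approximate similarity graph* for $\kappa$ clusters if $\Phi_G(S_i)=O(\kappa\,\Phi_F(S_i))$ for all $i$, and $\lambda_{\kappa+1}(G)=\Omega(\lambda_{\kappa+1}(F))$.

The algorithm of [LMS25] draws $\Theta(\log n/\lambda_{\kappa+1}(F))$ edges per vertex and counts this as $\widetilde O(1)$. The regime of interest is therefore $\lambda_{\kappa+1}(F)\ge1/\mathrm{polylog}(n)$.

### 2.4 Convention & Assumption

The sequence of operations is fixed in advance and has length polynomial in $n$, where $n$ is an upper bound on $|X|$. In the insertion-only results, one can take $n=\Theta(|X|)$ by restarting whenever $|X|$ doubles, as in [LMS25]. Points may coincide. We assume $d=\mathrm{polylog}(n)$; otherwise all running times gain a factor $d$. Our algorithms use unit-cost real arithmetic and sampling.

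The notation $\widetilde O$ hides polylogarithmic factors and constants depending on $\delta$. *With high probability* (whp) means with probability $1-n^{-c}$ for any prescribed constant $c$. A run exceeding a large polynomial time bound is aborted, so failure events can be ignored in expected running times.

Each hash structure below is used to compute a set, or to sample from a distribution, that is defined without reference to the structure's random bits. We analyse the ideal run in which all these answers are correct. In that run, the calls made to a structure are independent of its random bits. The real run agrees with it until the first failure, and a union bound shows that whp there is none.

## 3 Dynamic Kernel Density Estimation

This section presents our data structure for maintaining KDE estimates. The proofs are in Appendix B.

**Theorem 3.1 (Main Result 1).** *Let $\varepsilon\in(0,1)$. There is a data structure supporting insertions into $X$, and insertions into and deletions from an initially empty set $Q$, for which the following hold with high probability.*

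- *Estimates: after every operation it explicitly stores, for every $q\in Q$, a number $\hat\mu_q$ with $|\hat\mu_q-\mu_q|\le\varepsilon\max\{1,\mu_q\}$.*
- *Initialisation: it is built in time $O(\varepsilon^{-2}n^{1.0691})$.*
- *Updates: for every $M$, the first $M$ updates take total time $O(M\varepsilon^{-2}n^{0.0691})$.*

Under the assumption $\mu_q\ge1$ made in [LMS25], these are $(1\pm\varepsilon)$-approximations. The theorem thus supports the same operations with the same accuracy as their Theorem 3.1, and the update time is again independent of $|Q|$. It also holds for the exponential kernel (Remark B.3), for which their exponent is $4/27$.

### 3.1 Analysis for the Initialisation

Let $\rho_1\triangleq0.06905$ and $\rho_2\triangleq3-2\sqrt2<0.1716$. Our main tool is the following lemma.

**Lemma 3.2 (Bucket structure).** *Fix a level $a$, and let $(\rho,A^2,B^2)$ be one of*
$$\text{forward: }(\rho_1,\rho_1,\rho_1+a),\qquad\text{reverse: }(\rho_1,\rho_1+a,\rho_1),\qquad\text{symmetric: }(\rho_2,\rho_2,\rho_2).$$
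*One can maintain a family of subsets of a set $P$, called buckets, under insertions and deletions in expected amortised time $\widetilde O(n^{B^2+\delta})$. After $m$ insertions, a query $q$ returns pointers to a list of buckets in expected time $\widetilde O((1+m/n)\,n^{A^2+\delta})$, such that:*

1. *whp every $x\in P$ for which $(q,x)$ has level $a$ lies in a listed bucket;*
2. *the expected total size of the listed buckets is $\widetilde O\big(n^{\rho+a+\delta}(m/n+k(q,P))\big)$.*

The structure is a tree of filters whose centres depend on the data. When the current sphere is large, a filter shrinks the whole bucket quickly. When it is small, a filter quickly separates the query from each individual distant point. These two rates are values of one convex function, at arguments that satisfy a linear relation. By Jensen's inequality, it is enough to analyse a single radius.

We now describe the estimator. Let $L=\Theta(\varepsilon^{-2}\log n)$, $I=\lceil\log_2n\rceil$, and $p_i=L2^{-i}$ for $0\le i\le I$. Every data point $x$ receives an independent uniform *rank* $r_x\in[0,1]$. Define
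$$S_i(q)\triangleq\{x\in X:r_x\le p_ik(q,x)\},\qquad Z_i(q)\triangleq\sum_{x\in S_i(q)}\max\{k(q,x),1/p_i\},$$
so that $\mathbb E[Z_i(q)]=\mu_q$.

For every $i$ and $a$, we store
$$X_{i,a}\triangleq\{x\in X:r_x\le p_in^{\delta-a}\}$$
in a forward structure of level $a$. We use one copy for the initial points and another for later points. Every $x\in S_i(q)$ at level $a$ from $q$ belongs to $X_{i,a}$. Hence $S_i(q)$ can be computed by querying all levels and scanning the listed buckets.

### 3.2 Analysis for Updates

Each $q\in Q$ stores an index $i(q)$, the set $S_{i(q)}(q)$, and the estimate $\hat\mu_q=Z_{i(q)}(q)$. The set $Q_i\triangleq\{q:i(q)=i\}$ is kept in one reverse structure for each level.

1. **AddQueryPoint$(q)$.** Start from $i=I$, and decrease $i$ while $i>0$ and $Z_i(q)<2^i$. Put $q$ in $Q_i$.
2. **DeleteQueryPoint$(q)$.** Remove $q$ from the structures of $Q_{i(q)}$.
3. **AddDataPoint$(z)$.** Draw $r_z$. For each $(i,a)$ with $r_z\le p_in^{\delta-a}$, insert $z$ into $X_{i,a}$, query the level-$a$ structure of $Q_i$ at $z$, and scan the listed buckets. This finds every $q$ with $z\in S_{i(q)}(q)$. Update the set and estimate of each such $q$. Then, while $\hat\mu_q>2^{i(q)+2}$, increase $i(q)$, using $S_{i+1}(q)\subseteq S_i(q)$ to recompute the estimate.

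A reverse query costs a factor $n^a$ more than a forward query, but it is made with probability only about $n^{-a}$. The remaining term in its cost is proportional to the total relative increase of the densities, which telescopes over time.

**Remark 3.3.** The following informal comparison, which is not used later, suggests that little room is left. Take $n^{0.3}$ random points on a sphere of squared radius $1/2$, each repeated $n^{0.7}$ times. Density estimates then detect a planted neighbour at squared distance just below $0.7$. With space $n^{1+\rho}$ and query time $n^\rho$, the optimal hashing trade-off of [ALRW17] requires $\sqrt\rho+0.3\sqrt{0.7+\rho}\ge\sqrt{0.273}$. This gives $\rho>0.0674$.

## 4 Dynamic Similarity Graph Construction

We now turn to similarity graphs. The proofs are in Appendix C.

**Theorem 4.1 (Main Result 2).** *Let $1/\mathrm{polylog}(n)\le\varepsilon\le1/2$. One can explicitly maintain a reweighted subgraph $G$ of $F$ with $O(\varepsilon^{-2}|X|\log n)$ edges such that whp, at all times,*
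$$|\deg_G(x)-\mu_x|\le\varepsilon\mu_x\ \text{ for all }x\in X,\qquad\big\|D_F^{-1/2}(\mathsf L_G-\mathsf L_F)D_F^{-1/2}\big\|\le\varepsilon.\tag{4.1}$$
*At any fixed time, and for any $\kappa$ with $\lambda_{\kappa+1}(F)\ge2\varepsilon$, the graph $G$ is an approximate similarity graph with probability at least $9/10$. Counting the initial points as insertions, the expected amortised update time is*

1. *$O(n^{0.172})$ if points are only inserted;*
2. *$O(n^{1/2+\delta})$, for any constant $\delta>0$, if points are inserted and deleted.*

The guarantee (4.1) controls all degrees and all eigenvalues at once. In particular, the second statement maintains all KDE estimates for $Q=X$ under deletions. No bound independent of $|Q|$ is possible for general $Q$, since repeatedly inserting and deleting one point can change every density by a constant factor.

To see where the square root comes from, take $\Theta(n)$ nearly orthogonal points of squared norm $1/2+o(1)$ whose degrees are at most $2$. Inserting $n^{1/2+o(1)}$ copies of the origin multiplies all these degrees by a large constant. This example also shows that the first statement must count the initial points in the amortisation.

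### 4.1 Analysis for the Initialisation

Let $L=\Theta(\varepsilon^{-2}\log n)$. Give each ordered pair $(x,y)$, including $x=y$, an independent Poisson process of rate $k(x,y)$ on $[0,\infty)$. We call its points the *arrivals of $x$ with label $y$*.

Let $\tau_x$ be the time of the $L$th arrival of $x$ with a label in $X$. Each of the first $L$ such arrivals defines an *arc* $(x,y)$ from $x$ to its label. The arc is *active* if $\tau_x\ge\tau_y$. We define $G$ by letting each active arc add $1/\tau_x$ to the weight of $\{x,y\}$.

**Lemma 4.2.** *For every fixed $X$, this graph has the approximation properties stated in Theorem 4.1. Moreover, whp every vertex has at most $4L$ incoming inactive arcs.*

The processes are revealed only when needed. A *sampler* for $P$ takes a point $q$ and a length $h\le\mathrm{polylog}(n)$. It generates independent $\mathrm{Poisson}(hk(q,x))$ counts for all $x\in P$, and lists the non-zero ones. We call $\Lambda\triangleq h\,k(q,P)$ the *intensity* of the call.

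**Lemma 4.3.** *There are samplers supporting insertions and deletions with the following expected costs, where update times are amortised.*

1. *If at most $n$ points are ever inserted: $n^{\rho_2+O(\delta)}$ per update and $n^{\rho_2+O(\delta)}(1+\Lambda)$ per call.*
2. *If $|P|\le n$ at all times: $n^{1/2+O(\delta)}$ per update and $n^{O(\delta)}(\sqrt n+\Lambda)$ per call.*

Each vertex $x$ has a *horizon* $h_x\in\{2^i/n:i\ge0\}$ with $h_x\ge\tau_x$. It stores in sorted order its arrivals in $[0,h_x]$ with labels in $X$. We keep a sampler for $X$, and one for each class $X_h\triangleq\{x:h_x=h\}$.

To *start* $x$, we use the sampler for $X$ to reveal its arrivals in $[0,1/n]$. To *extend* $x$, we reveal $(h_x,2h_x]$ and double $h_x$. In both cases, the arrival times are uniform given the counts.

### 4.2 Analysis for Dynamic Updates

When $z$ is inserted, we call the sampler of each $X_h$ with $(z,h)$. This reveals the arrivals with label $z$ within the horizon of every old vertex. We then add $z$ to $X$ and start it. When $z$ is deleted, we remove its own arrivals and all arrivals labelled $z$. The two statements of Theorem 4.1 use different rules for the horizons.

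**Insertions only.** We keep $h_x$ equal to the least admissible value that is at least $\tau_x$. After its initial extensions, $h_x$ can only decrease.

**Insertions and deletions.** At the $t$th insertion, let $2^i$ be the largest power of two dividing $t$. The surviving points among the last $2^i$ inserted form a new *group*, which replaces their old groups. Each member $x$ replaces its processes $(x,\cdot)$ by fresh ones and is started again.

A point is *senior* to a group if it is present when the group is formed. In particular, the members are senior. We extend $x$ whenever it stores fewer than $L$ arrivals whose labels are senior to its group and still present. Thus $h_x$ can only increase during the life of the group.

The cost of the labels that are not senior is controlled by the next lemma.

**Lemma 4.4.** *Let $x_1,\dots,x_m\in\mathbb R^d$, and let $\nu_i\ge\sum_{j\ge i}k(x_i,x_j)$. Then $\sum_ik(x_i,z)/\nu_i\le\sqrt{2m}$ for every $z\in\mathbb R^d$.*

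## 5 A Lower Bound for Deletions

The example in Section 4 applies only to algorithms that preserve degrees. We show in Appendix D that the exponent $1/2$ is necessary even for Definition 2.2 with two clusters. The bound concerns word-RAM algorithms.

**Theorem 5.1.** *Assume SETH for randomised algorithms. For every $\zeta>0$ there is a constant $c$ such that no algorithm has both of the following properties in dimension $c\log n$.*

1. *It explicitly maintains a graph $G$ under point insertions and deletions in expected amortised time $O(n^{1/2-\zeta})$.*
2. *At each time when $\lambda_3(F)\ge1/4$, with probability at least $9/10$ the graph $G$ is an approximate similarity graph for two clusters.*

## 6 Conclusion

We have reduced the exponent of dynamic Gaussian KDE from $0.25$ to $0.0691$ and, under SETH, determined the exponent of fully dynamic similarity graph construction. The results are asymptotic, and the hidden constants are large.

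Our insertion-only graph algorithm is slower than our KDE algorithm because its edges must be sampled independently, whereas all density estimates can share the same ranks. We leave open whether this gap can be closed.

## A Additional Background Knowledge

*Proof of Lemma 2.1.* Monotonicity is Slepian's inequality, and $\Gamma(-1)=0$ because both heights are positive.

Let $Y\in\mathbb R^2$ be the pair of projections onto the filter, and let $\Sigma$ be its covariance matrix. Put $s=(\sigma,\sigma')$ and $\ell=\sqrt{2\ln N}$, so that $J(\beta)=s^\top\Sigma^{-1}s$. In the stated range, $\Sigma^{-1}s$ has positive entries. Hence $Y\ge\ell s$ implies $\langle\Sigma^{-1}s,Y\rangle\ge\ell J(\beta)$. The left side is a centred Gaussian of variance $J(\beta)$, which gives the upper bound.

For the lower bound, the density of $Y$ on $\ell s+[0,1]^2$ is $N^{-J(\beta)}e^{-O(\ell)}$. ∎

We also use three known results.

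**Lemma A.1** (matrix Bernstein, [Tro12]). *Let $Y_i$ be independent symmetric $n\times n$ matrices with $0\preceq Y_i\preceq R\cdot\mathrm{Id}$ and $\|\sum_i\mathbb EY_i\|\le2$. For $0<t\le1$, we have $\mathbb P[\|\sum_i(Y_i-\mathbb EY_i)\|\ge t]\le2n\,e^{-t^2/(5R)}$.*

**Lemma A.2** ([LOT14]). *Among any three disjoint non-empty vertex sets of a graph $G$, some set $S$ satisfies $w_G(S,\bar S)/\mathrm{vol}_G(S)\ge\lambda_3(G)/2$.*

**Lemma A.3** ([Rub18]). *Assume SETH. For every $\zeta>0$ there are $c_0,\varepsilon_0>0$ such that the following cannot be done in time $O(N^{2-\zeta})$: given two sets of $N$ vectors in $\{0,1\}^{d_0}$ with $d_0\le c_0\log N$, approximate the least Hamming distance between the two sets within a factor $1+\varepsilon_0$.*

## B Omitted Detail from Section 3

Section B.1 proves the inequality that determines our exponents. Section B.2 proves Lemma 3.2, and Section B.3 proves Theorem 3.1.

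### B.1 The Exponents

Fix $a\in(0,1)$ and put $b=1-a$. Take $(\rho,A^2,B^2)$ from Lemma 3.2 with $A,B>0$. In all three cases, $\min\{A^2,B^2\}=\rho$. For $U>0$, define
$$f(U)\triangleq\frac{(A+B)^2}{4}\Big(\frac1U-1\Big)+\frac{(A-B)^2}{4}(U-1)=\frac14\Big(\frac{A+B}{\sqrt U}-|A-B|\sqrt U\Big)^2-\rho .$$
Let $U_*\triangleq(A+B)/|A-B|\in(1,\infty]$. The function $f$ is convex, satisfies $f(1)=0$, and decreases to $-\rho$ on $(0,U_*)$.

**Lemma B.1.** *Let $0<\xi\le b$, and let $U,V\in(0,U_*)$ satisfy $(a+\xi)U+\xi V=a$. Then $f(V)\ge b-\rho$ or $f(U)\ge\xi-\rho$.*

*Proof.* Suppose that both inequalities fail.

*Symmetric case.* Here $f(U)+\rho=\rho/U$. So $V>\rho/b$ and $U>\rho/\xi$, and therefore
$$\rho<\frac{a}{1+a/\xi+\xi/b}.$$
If $a\ge b$, the denominator is smallest over $\xi\le b$ at $\xi=b$. Then $\rho<b(1-b)/(1+b)=3-(1+b)-2/(1+b)\le3-2\sqrt2$. If $a<b$, then $\rho<(1/a+2/\sqrt{ab})^{-1}\le1/6$. Both bounds contradict $\rho=\rho_2$.

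*Forward and reverse cases.* Put $p=1/U_*$ and $\psi(y)=(1-y)^2/(4y)$. Since $|A^2-B^2|=a$, we have $f(U)+\rho=a\psi(pU)$, and in particular $\rho=a\psi(p)$. The function $\psi$ decreases on $(0,1]$, and $\psi\big(\frac{1-t}{1+t}\big)=\frac{t^2}{1-t^2}$.

Let $t=\sqrt{\xi/(a+\xi)}$ and $c=(1-\sqrt b)/(1+\sqrt b)$. The two failures say that $pU>\frac{1-t}{1+t}$ and $pV>c$. The linear relation reads $U+t^2V=1-t^2$. Hence
$$p>H(t)\triangleq\frac1{(1+t)^2}+\frac{ct^2}{1-t^2}.$$
We have $H'(t)=\frac{2t}{(1-t^2)^2}\big(c-\frac{(1-t)^2}{t(1+t)}\big)$. So $H$ is minimised at the unique $z\in(0,1)$ with $c=\frac{(1-z)^2}{z(1+z)}$, where $H(z)=\frac{1+z-z^2}{(1+z)^2}$. Using $a=4c/(1+c)^2$, we obtain
$$\rho<a\psi(H(z))=W(z)\triangleq\frac{z^3(1-z)^2(1+2z)^2}{(1-z+2z^2)^2(1+z)(1+z-z^2)}.$$

It remains to bound $W$ on $(0,1)$. Write $u=1-z+2z^2\in[7/8,2]$ and $v=1+z-z^2\ge1$. Then
$$(\ln W)''=-\frac3{z^2}-\frac2{(1-z)^2}-\frac8{(1+2z)^2}+\frac{8u-14}{u^2}+\frac1{(1+z)^2}+\frac2v+\frac{(1-2z)^2}{v^2}.$$
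The first two terms sum to at most $-16$, and the last four to at most $5$. Thus $(\ln W)''\le-10$.

At $z=0.55$, direct substitution gives $W=0.069035\ldots$ and $(\ln W)'=-0.0250\ldots$. By Taylor's theorem, $W\le0.06904\,e^{0.03^2/20}<0.06905$ on $(0,1)$. This contradicts $\rho=\rho_1$. ∎

### B.2 Proof of Lemma 3.2

For $a=1$, use $P$ as the only bucket. Now fix $a<1$. We prove the bounds with $O(\delta)$ in place of $\delta$, for every sufficiently small $\delta$, which suffices. We first treat a static set $P$ of at most $n$ points in a ball of radius $R=20/\delta$.

**Parameters.** Choose $V_0\in(1,U_*)$ with $f(V_0)\le\delta-\rho$, and let $\alpha_0=(1-V_0)/(1+V_0)$. Choose $w\in(0,1)$ so small that, with $a'=(\sqrt a+3w)^2$,
$$\sqrt{a+\xi+\delta}-2w\ge\sqrt{a'(1+\xi/a)}\qquad\text{for all }\xi\in[0,b].\tag{B.1}$$
Let $\alpha_1=1-w^2/(2R(R+3))$. For $\alpha\in[\alpha_0,\alpha_1]$, define
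$$\sigma=\frac{A+\alpha B}{\sqrt{1-\alpha^2}},\qquad\sigma'=\frac{B+\alpha A}{\sqrt{1-\alpha^2}},\qquad V=\frac{1-\alpha}{1+\alpha}.$$
Both heights are positive, because $\alpha_0>-\min\{A/B,B/A\}$. Also $\sigma-\alpha\sigma'=A\sqrt{1-\alpha^2}$ and $\sigma'-\alpha\sigma=B\sqrt{1-\alpha^2}$. Consequently $\alpha<\min\{\sigma/\sigma',\sigma'/\sigma\}$, and
$$J(\alpha)=\sigma'^2+A^2=\sigma^2+B^2.\tag{B.2}$$
From $(\sigma+\sigma')^2=(A+B)^2/V$ and $(\sigma-\sigma')^2=(A-B)^2V$, we get
$$J(\beta)-J(\alpha)=f\Big(V\,\frac{1+\beta}{1-\beta}\Big).\tag{B.3}$$

By compactness, there are constants $C\ge1$ and $\eta\in(0,1)$ such that, for all $\alpha\in[\alpha_0,\alpha_1]$,
$$J(\alpha)+\delta\le C,\qquad J(0)\le C,\qquad\eta<\min\{\sigma/\sigma',\sigma'/\sigma\},\qquad J(\eta)\ge J(0)-\delta.$$
Choose a positive integer $K_0$ with $R(1-\eta^4/4)^{K_0/2}\le w$. Finally, set $K=\lceil10C(K_0+1)/\delta\rceil$ and $N=n^{1/K}$. All parameters other than $N$ are constants.

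The next lemma is a version of the decomposition in [AR15].

**Lemma B.2.** *A set $S$ of at most $n$ unit vectors can be partitioned in time $\widetilde O(N^{4C}|S|)$ into $\widetilde O(N^{2C})$ caps and a remainder $S_0$. Each cap has a unit axis whose inner product with all its members is at least $\eta^2/2$. Except with probability $n^{-\omega(1)}$, every unit vector $v$ satisfies $|\{u\in S_0:\langle u,v\rangle\ge\eta\}|\le N^{-C}|S_0|$.*

*Proof.* Let $\tau=\eta^2N^{-2C}/4$, and begin with $S_0=S$. Call two vectors neighbours if their inner product is at least $\eta^2/2$. Call a vector heavy if it has at least $\tau|S_0|$ neighbours in $S_0$.

Test $\lceil\tau^{-1}\ln^2n\rceil$ random members of $S_0$. If one is heavy, remove its neighbourhood as a cap and repeat. Otherwise stop. There are $O(\tau^{-1}\ln n)$ rounds.

Except with probability $n^{-\omega(1)}$, at most a $\tau$ fraction of the final $S_0$ is heavy. There are then at most $2\tau|S_0|^2$ ordered pairs of neighbours in $S_0$. For $Y=\{u\in S_0:\langle u,v\rangle\ge\eta\}$, we obtain
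$$\eta^2|Y|^2\le\Big\|\sum_{u\in Y}u\Big\|^2\le\frac{\eta^2}2|Y|^2+2\tau|S_0|^2,$$
which gives the claim. ∎

The tree below always has polynomial size. Failures of Lemma B.2 therefore contribute only $n^{-\omega(1)}$ to our expectations, and we ignore them.

**The tree.** Every node holds a set $S\subseteq P$, a centre $c$ and a counter $j$. Empty nodes are not expanded. The root is a ball node with set $P$, radius $R$ and counter $0$. Children inherit any parameter that is not explicitly changed.

*A ball node* has a radius $r_0$, and its set lies within distance $r_0$ of $c$.

- If $r_0\le w$, then $S$ is a *small bucket*. A visiting query lists it if $\|q-c\|\le\sqrt a+w$.
- Otherwise, partition $S$ into the shells $r-w<\|x-c\|\le r$, for positive $r\in\{r_0,r_0-w,\dots\}$. Points equal to $c$ join the innermost shell. For each shell, and each positive multiple $s$ of $w$ with $|r-s|\le\sqrt a+2w$, create a shell node with parameters $(r,s)$. The query enters those with $s-w\le\|q-c\|<s$.

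*A shell node* with $j=K$ is a *final bucket*, which is listed by every visiting query. If $j<K$, let $u_x$ and $u_q$ be the unit directions of $x-c$ and $q-c$, using a fixed direction for the zero vector. Apply Lemma B.2 to the vectors $u_x$. There are two kinds of children.

- A cap with axis $v$ becomes a ball node with centre $c+\eta^2rv/2$ and radius $r\sqrt{1-\eta^4/4}$. The query enters all such children. The radius is valid: if $t=\|x-c\|\in[0,r]$, the squared distance from $x$ to the new centre is at most $t^2-\eta^4rt/2+\eta^4r^2/4$. By convexity in $t$, this is at most $(1-\eta^4/4)r^2$.
- For the remainder $S_0$, put
$$\theta=\frac{a'-(r-s)^2}{2rs},\qquad\alpha=\max\{\alpha_0,1-\theta\}\in[\alpha_0,\alpha_1],\qquad\gamma=\frac{1-\alpha}\theta\le1.$$
Let $\hat x=(\sqrt\gamma\,u_x,\sqrt{1-\gamma})$, and define $\hat q$ likewise. Draw $T=\lceil N^{J(\alpha)+\delta}\rceil$ independent filters. Each gives a *filter child*: a shell node with counter $j+1$, holding those $x\in S_0$ for which $\hat x$ passes at height $\sigma$. The query enters it if $\hat q$ passes at height $\sigma'$. We label this step with $V=(1-\alpha)/(1+\alpha)$.

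**One filter step.** Fix $q$, and write $\beta_x=\langle\hat x,\hat q\rangle$. At a visited shell node,
$$\frac{1-\beta_x}{1-\alpha}=\frac{\|ru_x-su_q\|^2-(r-s)^2}{a'-(r-s)^2},\qquad\Big|\|ru_x-su_q\|-\|x-q\|\Big|\le2w.\tag{B.4}$$
Define $\xi_x\triangleq\min\{b,\max\{0,\|q-x\|^2-a-\delta\}\}$. Conditional on everything that precedes the choice of this node's filters, the following bounds hold in expectation.

- **(E1)** The query enters at most $2N^{A^2+\delta}$ filter children.
- **(E2)** A given $x$ lies in at most $2N^{B^2+\delta}$ filter children.
- **(E3)** A given $x$ lies in at most $2N^{\rho+\delta}$ entered filter children.
- **(E4)** Suppose $\xi_x>0$, and put $U=(a-\xi_xV)/(a+\xi_x)$. Then $x$ lies in at most $2N^{\delta-f(U)}$ entered filter children if $U>0$, and in none if $U\le0$.
- **(E5)** The entered filter children have total size at most $4N^{2\delta-f(V)}|S_0|$.

Bounds (E1) and (E2) follow from (B.2), and together they imply (E3).

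For (E4), we combine (B.1) and (B.4) to get $\beta_x\le\beta'\triangleq1-(1+\xi_x/a)(1-\alpha)$. Substitution shows that $V(1+\beta')/(1-\beta')=U$. If $U\le0$, then $\beta'\le-1$ and $\Gamma(\beta_x)=0$. Otherwise $-1<\beta'<\alpha$, and we apply Lemma 2.1 and (B.3).

For (E5), the case $\alpha=\alpha_0$ follows from (E3) and $f(V_0)\le\delta-\rho$. Otherwise $\gamma=1$. By Lemma B.2, the average of $\Gamma(\beta_x)$ over $S_0$ is then at most $N^{-C}+N^{-J(\eta)}\le2N^{\delta-J(0)}$. Multiply by $T$, and use $J(0)-J(\alpha)=f(V)$.

**Correctness and time.** Let $\|q-x\|^2\le a$. At a ball node that is not a bucket, $q$ enters a child containing $x$. The same is true at a shell node where $x$ is placed in a cap. At a filter step, (B.4) gives $\beta_x\ge\alpha$. By Lemma 2.1, $q$ and $x$ then share a child except with probability $\exp(-N^{\delta-o(1)})$. Hence whp $q$ reaches and lists a bucket containing $x$.

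A path has at most $K$ filter steps, $K_0$ cap steps, and $K_0+1$ steps from a ball to a shell. So there are only constantly many sequences of step types. A cap step has $\widetilde O(N^{2C})$ choices, and a step to a shell has $O(1)$ choices. By (E1), the expected query time is
$$\widetilde O\big(N^{2C(K_0+1)}n^{A^2+\delta}\big)=\widetilde O(n^{A^2+2\delta}).$$
By (E2), each point lies in $O(n^{B^2+\delta})$ nodes in expectation. The expected construction time is therefore $\widetilde O(|P|\,n^{B^2+2\delta})$.

**Size of the listed buckets.** To allow for deletions, we count only the points of an arbitrary fixed subset $P'\subseteq P$.

A point with $\xi_x=0$ lies in $O(n^{\rho+\delta})$ visited nodes in expectation, by (E3). This accounts for all listed small buckets. Indeed, their points are within distance $\sqrt a+2w$ of $q$, and so have $\xi_x=0$ by (B.1).

Now consider the root or a visited filter child, with counter $j$. The visited shell nodes in its subtree that have counter $j$ have disjoint remainders. This holds because shells and caps partition their sets, and $q$ enters at most one value of $s$ for each shell. We may therefore iterate (E5) and (E4) over the $K$ filter steps, obtaining
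$$\mathbb E\sum_S|S|\,N^{\sum_jf(V_j)}\le4^Kn^{2\delta}|P|,\qquad\mathbb E\sum_{S\ni x}N^{\sum_jf(U_j)}\le2^Kn^{\delta}\quad(\xi_x>0).\tag{B.5}$$
Here $S$ ranges over the listed final buckets, $V_1,\dots,V_K$ are the labels on the path to $S$, and $U_j=(a-\xi_xV_j)/(a+\xi_x)\in(0,1)$.

For a pair $x\in S$ with $\xi_x>0$, let $\bar U$ and $\bar V$ be the averages of the $U_j$ and of the $V_j$. They satisfy $(a+\xi_x)\bar U+\xi_x\bar V=a$. By Lemma B.1 and the convexity of $f$,
$$N^{\sum_jf(V_j)}\ge n^{b-\rho}\qquad\text{or}\qquad N^{\sum_jf(U_j)}\ge n^{\xi_x-\rho}.$$
We count pairs of the first kind by the first bound in (B.5), and the others by the second. The expected number of occurrences of points of $P'$ in listed buckets is thus
$$O(n^{\rho+2\delta})\Big(|P|\,n^{-b}+\sum_{x\in P'}n^{-\xi_x}\Big).$$
The definition of $\xi_x$ gives
$$n^{-\xi_x}\le n^{-b}+n^{a+\delta}k(q,x).\tag{B.6}$$
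So the expectation is $O\big(n^{\rho+a+3\delta}(|P|/n+k(q,P'))\big)$.

**Removing the radius assumption.** We use the hash $x\mapsto\lfloor(\langle g,x\rangle+t)/R\rfloor$ of [DIIM04], where $g$ is standard Gaussian and $t$ is uniform in $[0,R]$. It separates points at distance at most $1$ with probability at most $1/R$. Points at distance more than $R$ collide with probability less than $0.7$.

Concatenate $\lceil9\ln n\rceil$ copies. A pair at distance at most $1$ now collides with probability at least $n^{-\delta}$. With probability at least $1-1/n$, every cell of $P$ has diameter at most $R$.

Build a tree for each cell that lies within distance $R$ of its first point, and discard the other cells. A query searches the tree of its own cell. With $\lceil n^\delta\ln^2n\rceil$ independent repetitions, the first property of the lemma holds whp, and all costs grow by this factor.

**Updates.** We apply the logarithmic method [BS80], and stop merging blocks once they account for more than $n/2$ insertions. Each point takes part in $O(\log n)$ constructions. There are $O(m/n+\log n)$ blocks, whose sizes at construction sum to at most $m$.

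Buckets are arrays equipped with dictionaries. A deleted point is removed from them through back pointers, and this work is charged to the construction. Taking $P'$ to be the surviving points of each block proves the lemma. ∎

### B.3 Proof of Theorem 3.1

**Accuracy.** The variable $p_iZ_i(q)$ is a constant plus a sum of independent indicators, and its mean is $p_i\mu_q$. Since $p_i2^i=L$, Bernstein's inequality and a union bound give, whp,
$$|Z_i(q)-\mu_q|\le\frac\varepsilon4\max\{\mu_q,2^i\}\qquad\text{for all }q,\text{ all }i,\text{ and all times}.\tag{B.7}$$
We analyse the run up to the first violation of (B.7). We claim that after each operation,
$$2^{i(q)}\le2\max\{1,\mu_q\}\qquad\text{and}\qquad\mu_q\le2^{i(q)+3}.\tag{B.8}$$

Every index $i$ examined by AddQueryPoint satisfies $i=I$ or $Z_{i+1}(q)<2^{i+1}$. By (B.7), this implies $\mu_q\le\frac83\,2^i$, and hence $Z_i(q)\le2^{i+2}$. The final index satisfies $i=0$ or $Z_i(q)\ge2^i$, and in the latter case $\mu_q\ge\frac34\,2^i$.

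Later, the index is raised from $i$ only when $Z_i(q)>2^{i+2}$, which implies $\mu_q\ge2^{i+1}$. Since $\mu_q$ never decreases, the first part of (B.8) follows, and the index never exceeds $I$. The second part follows from (B.7) and the maintained inequality $Z_{i(q)}(q)\le2^{i(q)+2}$. Together, (B.7) and (B.8) give the required accuracy.

**Expected time.** Consider the first $M$ updates, and write $\Theta_0\triangleq n^{\rho_1+2\delta}$.

*Storing data points.* A point enters $X_{i,a}$ with probability at most $Ln^{\delta-a}$, and then costs $\widetilde O(n^{\rho_1+a+\delta})$. The expected cost is $\widetilde O(L\Theta_0)$ per point. This also bounds the initialisation.

*Forward queries.* We have
$$\mathbb E\big[|X_{i,a}|/n+k(q,X_{i,a})\big]\le p_in^{\delta-a}(1+\mu_q).$$
Only indices with $\mu_q\le2^{i+3}$ are examined, and for these $p_i(1+\mu_q)\le9L$. Summing Lemma 3.2 over this deterministic set of indices gives $\widetilde O(L\Theta_0)$ per query point.

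*Reverse queries.* The rank $r_z$ is independent of the state before $z$ arrives. The expected cost for the pair $(i,a)$ is therefore
$$\widetilde O\big(p_i\Theta_0\,(1+M/n+k(z,Q_i))\big).$$
There are at most $\min\{M,n\}$ data insertions, so the first two terms contribute $\widetilde O(ML\Theta_0)$ in total. For the third, (B.8) gives $p_{i(q)}\le9L/(1+\mu_q)$. With $\mu_q$ evaluated just before each insertion,
$$\sum_z\frac{k(q,z)}{1+\mu_q}\le2\sum_z\ln\frac{1+\mu_q+k(q,z)}{1+\mu_q}\le2\ln(1+n).$$
Thus the third term contributes $\widetilde O(L\Theta_0)$ per query point over its lifetime.

*Index changes.* A query point enters each $Q_i$ at most once, at cost $\widetilde O(\Theta_0)$. Each element of a stored set was found in a bucket scan, and is rescanned at most $I$ times.

The expected total is $\widetilde O(ML\Theta_0)$.

**High probability.** Run $O(\log n)$ independent copies, and report the estimates of the first surviving one. A copy is abandoned when its initialisation time, or its time on some prefix of the updates, exceeds the bound above by a sufficiently large $O(\log n)$ factor. Applying Markov's inequality to prefixes whose lengths are powers of two shows that each copy survives with probability at least $1/2$. So whp some copy survives. Taking $\delta=10^{-5}$ gives $\rho_1+2\delta<0.0691$, which absorbs all logarithmic factors. ∎

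**Remark B.3.** Theorem 3.1 holds for every kernel $k(x,y)=\exp(-\varphi(\|x-y\|^2))$, where $\varphi$ is a concave increasing bijection of $[0,\infty)$. This includes the exponential kernel. For level $a$, rescale space so that $k=n^{-a}$ at squared distance $a$. Monotonicity and concavity give $k(q,x)\ge n^{-\max\{a,\|q-x\|^2\}}$. This implies (B.6), the only step that used the Gaussian form of $k$.

## C Omitted Detail from Section 4

Section C.1 analyses the random graph and the samplers, and Section C.2 analyses the updates.

### C.1 The Initialisation Step

*Proof of Lemma 4.2.* The arrivals of $x$ form a Poisson process of rate $\mu_x$. Their labels are independent with distribution $k(x,\cdot)/\mu_x$, and are independent of the arrival times. Whp $\mu_x\tau_x/L\in[1-\varepsilon/10,1+\varepsilon/10]$ for all $x$. We condition on such times, which are almost surely distinct. Every active arc $(x,y)$ then has $\mu_x\le2\mu_y$.

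Let $G'$ be defined like $G$, but with the weight $\mu_x/L$ in place of $1/\tau_x$. Exactly one orientation of each pair can be active, so $\mathbb E[w_{G'}(x,y)]=k(x,y)$.

The degree of $y$ in $G'$ is a sum of independent terms in $[0,2\mu_y/L]$, with mean $\mu_y$. Hence it lies in $(1\pm\varepsilon/10)\mu_y$ whp.

Each arc contributes to $D_F^{-1/2}\mathsf L_{G'}D_F^{-1/2}$ an independent positive semidefinite matrix. This matrix is zero if the arc is inactive, and otherwise has norm at most $\frac{\mu_x}L\big(\frac1{\mu_x}+\frac1{\mu_y}\big)\le3/L$. By Lemma A.1, whp the sum is within $\varepsilon/10$ of its mean. The weights of $G$ and $G'$ agree within a factor $1\pm\varepsilon/9$, and (4.1) follows.

If $\lambda_{\kappa+1}(F)\ge2\varepsilon$, then (4.1) and the Courant–Fischer theorem give
$$\lambda_{\kappa+1}(G)\ge\frac{\lambda_{\kappa+1}(F)-\varepsilon}{1+\varepsilon}\ge\frac{\lambda_{\kappa+1}(F)}3.$$
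Also $\mathbb E[w_G(S_i,\bar S_i)]\le2w_F(S_i,\bar S_i)$. By Markov's inequality and a union bound, with probability at least $19/20$ all $\kappa$ cuts grow by a factor of at most $40\kappa$. Since volumes are preserved within $1\pm\varepsilon$, Definition 2.2 is satisfied.

Finally, an inactive arc $(x,y)$ has $\mu_x\ge\mu_y/2$. The expected number of inactive arcs into $y$ is therefore at most $\sum_x2Lk(x,y)/\mu_y=2L$. A Chernoff bound completes the proof. ∎

*Proof of Lemma 4.3(1).* Keep a symmetric bucket structure for each level $a$. Suppose that the query lists $t$ buckets at level $a$, and that $m_x$ of them contain $x$.

From each listed bucket $S$, draw $\mathrm{Poisson}(hn^{\delta-a}|S|)$ uniform elements. Discard a drawn point $x$ unless $(q,x)$ has level $a$, and otherwise retain it with probability $k(q,x)n^{a-\delta}\le1$. The numbers of retained copies of the level-$a$ points are independent Poisson variables with means $hk(q,x)m_x$.

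For each retained copy, probe the listed buckets in a fresh random order, generated lazily, until one contains $x$. Accept the copy if this is the bucket it was drawn from. The acceptance probability is $1/m_x$, so the output has the required distribution whenever the first property of Lemma 3.2 holds.

Each retained copy takes at most $t/m_x$ probes in expectation, for a total of at most $t\Lambda$. By Lemma 3.2, $\mathbb E[t]=\widetilde O(n^{\rho_2+\delta})$, and the expected number of draws is $\widetilde O(n^{\rho_2+2\delta}(h+\Lambda))$. ∎

*Proof of Lemma 4.3(2).* We first map the points to a unit sphere, as in [RR07]. Let $t=\lceil\ln^2n\rceil$, draw $\omega_1,\dots,\omega_t\sim\mathcal N(0,4\delta\,\mathrm{Id})$, and put
$$\phi(x)=t^{-1/2}\big(\cos\langle\omega_i,x\rangle,\ \sin\langle\omega_i,x\rangle\big)_{i\le t}.$$
By Hoeffding's inequality, whp $\langle\phi(q),\phi(x)\rangle=e^{-2\delta\|q-x\|^2}\pm o(1)$ for all pairs that occur. We condition on such a map.

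Set $K=\delta^{-2}$, $N=n^{1/K}$, $\sigma=\sigma'=\delta^{-1/2}$, and $T=\lceil N^{1/\delta+1/2+2\delta}\rceil=n^{O(\delta)}$. Draw $K$ independent families of $T$ filters. Let $\mathcal F_j(x)$ be the set of filters in family $j$ that $\phi(x)$ passes.

Store $x$ in a dictionary of buckets, under every key in $\mathcal F_1(x)\times\dots\times\mathcal F_K(x)$. Store it also in one global bucket. A query lists buckets by the same rule. In expectation, each point or query has $O(n^{1/2+2\delta})$ keys. The number of listed buckets containing $x$ is
$$m_x=1+\prod_j|\mathcal F_j(x)\cap\mathcal F_j(q)|,$$
which can be computed in time $n^{O(\delta)}$.

Let $y=\|q-x\|^2$. We bound $m_x$ in both directions, using $J(e^{-2\delta u})=(1+\tanh\delta u)/\delta$ for $u>0$.

- Suppose $y\le1/2$. The inner product is at least $e^{-2\delta(y+\delta)}$. By Lemma 2.1, each intersection size is binomial with mean at least $N^{1/2-y+\delta-o(1)}$, so whp it is at least $N^{1/2-y}$. Hence $m_x\ge\sqrt n\,k(q,x)$. For $y>1/2$ this inequality is trivial.
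- Let $y'=\min\{y,1\}$. If $y'>\delta$, the inner product is at most $e^{-2\delta(y'-\delta)}$. Lemma 2.1 and $\tanh u\ge u-u^3/3$ then give $\Gamma\le N^{-1/\delta-y'+2\delta}$. If $y'\le\delta$, the same bound follows from $\Gamma\le N^{-1/\delta}$. Hence $\mathbb E[m_x]\le1+O\big(n^{1/2+4\delta}(k(q,x)+1/n)\big)$.

Draw $\mathrm{Poisson}(h|S|/\sqrt n)$ uniform elements from each listed bucket $S$. Accept a drawn $x$ with probability $\sqrt n\,k(q,x)/m_x\le1$. The output has the required distribution. The expected number of draws is $hn^{-1/2}\sum_x\mathbb E[m_x]\le n^{O(\delta)}(\sqrt n+\Lambda)$. ∎

### C.2 The Dynamic Update Step

*Proof of Lemma 4.4.* The Gaussian kernel is positive definite with $k(x,x)=1$. So $k(x,y)=\langle v_x,v_y\rangle$ for unit vectors $v_x$ in a Hilbert space. Since every $\nu_j\ge1$,
$$\Big(\sum_i\frac{k(x_i,z)}{\nu_i}\Big)^2\le\Big\|\sum_i\frac{v_{x_i}}{\nu_i}\Big\|^2\le2\sum_i\frac1{\nu_i}\sum_{j\ge i}\frac{k(x_i,x_j)}{\nu_j}\le2m.\qquad∎$$

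*Proof of Theorem 4.1.* No part of a Poisson process is revealed twice, and the choice of what to reveal depends only on earlier revelations. The restart times depend only on the update sequence. At each time, the graph therefore has exactly the distribution of Section 4.1. The approximation claims follow from Lemma 4.2, with a union bound over time for (4.1).

**Maintaining the edges.** Each vertex $y$ keeps pointers to the stored arrivals labelled $y$. It also keeps its incoming arcs $(x,y)$ in a search tree ordered by $\tau_x$.

In an update, call a vertex *affected* if its stored arrivals change. For each affected vertex we recompute its $L$ outgoing arcs, their weights, their status, and their positions in these trees.

An arc from an unaffected $x$ to an affected $y$ changes status only if $\tau_x$ lies between the old and new values of $\tau_y$. We find these arcs by a range query. Each is inactive either before or after the update, so Lemma 4.2 shows that there are at most $8L$ of them.

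The work on $G$ is thus $\widetilde O(1)$ per arrival created or removed. The expected number of arrivals created equals the expected total intensity of the sampler calls. It remains to bound, over $M$ updates, the number of sampler operations and their total intensity.

**Insertions only.** Whp $h_x\le4L/\mu_x$ at all times, so there are $O(\log n)$ classes. A vertex enters each class at most once, so Lemma 4.3(1) applies. There are $\widetilde O(M)$ sampler operations.

Starting and extending a new vertex has total intensity at most $4L$. The insertion of $z$ also creates intensity $\sum_xh_xk(x,z)$. For a fixed $x$, the telescoping argument of Section B.3 bounds its total contribution by
$$4L\sum_z\frac{k(x,z)}{\mu_x}=O(L\log n).$$
The total intensity is therefore $\widetilde O(M)$. The expected time is $Mn^{\rho_2+O(\delta)}$, which is $O(Mn^{0.172})$ for small $\delta$.

**Insertions and deletions.** At any time there are $O(\log n)$ groups, and each point joins $O(\log n)$ groups in total. Let $\nu_x\ge1$ be the kernel sum between $x$ and the present points that are senior to its group. The arrivals with these labels have total rate $\nu_x$, so whp $h_x\le4L/\nu_x$ at all times.

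In particular, a vertex is extended $O(\log n)$ times within each group. So there are again $\widetilde O(M)$ sampler operations. We split their intensity into two parts.

*Senior labels.* These occur only when a vertex is started or extended. Each such call has senior intensity at most $h_x\nu_x\le4L$, for a total of $\widetilde O(M)$.

*Other labels.* Fix a group, and a point $z$ inserted during its life. Order the members as $x_1,\dots,x_m$ by deletion time, placing last those that outlive the group or the update sequence. Let $\nu_i$ be the last value of $\nu_{x_i}$ while $x_i$ belongs to the group. This is also its least value. All $x_j$ with $j\ge i$ are then present and senior, so $\nu_i\ge\sum_{j\ge i}k(x_i,x_j)$.

Over the life of the group, the process $(x_i,z)$ is revealed on an interval of length at most $4L/\nu_i$. By Lemma 4.4, the total intensity for this group and this $z$ is at most $4L\sqrt{2n}$. Each $z$ is inserted during the life of $O(\log n)$ groups, so this part totals $\widetilde O(M\sqrt n)$.

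By Lemma 4.3(2), the expected time is $Mn^{1/2+O(\delta)}$. Rescaling $\delta$ completes the proof. ∎

## D Omitted Detail from Section 5

*Proof of Theorem 5.1.* We may assume $\zeta\le1/2$, and we put $\delta=\zeta/4$. Let $P,P'\subseteq\{0,1\}^{d_0}$ be an instance from Lemma A.3 with parameter $\zeta/3$. Write $H$ for Hamming distance, $\mathrm{OPT}$ for the least distance between the two sets, and $\Delta=\lceil(\log N)^{1/4}\rceil$.

Using the supposed algorithm, we find a pair at distance at most $\mathrm{OPT}+\Delta^2$ in expected time $N^{2-\zeta/2+o(1)}$, with probability at least $0.9$. If $\mathrm{OPT}\le(\log N)^{3/4}$, enumerating Hamming balls finds the optimum in time $N^{1+o(1)}$. Together these give a $(1+o(1))$-approximation, contradicting Lemma A.3. We may assume $\mathrm{OPT}+\Delta^2\le d_0$, since otherwise any pair will do.

**The points.** Scale the kernel to $N^{-\|x-y\|^2}$. Choose unit vectors $v_p$, for $p\in P$, in dimension $O(\delta^{-2}\log N)$ with pairwise inner products at most $\delta$. Normalised random sign vectors have this property whp. With $\bar p$ the bitwise complement of $p$, define
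$$x_p=\big(\sqrt{1/2+\delta}\;v_p,\ \sqrt{\delta/d_0}\;\bar p\big),\qquad z_{p'}=\big(0,\ \sqrt{\delta/d_0}\;p'\big).$$
Distinct points $x_p$ have squared distance at least $(1+2\delta)(1-\delta)\ge1+\delta/2$. So each has total weight $o(1)$ to the others. Moreover,
$$\|x_p-z_{p'}\|^2=\tfrac12+2\delta-\delta H(p,p')/d_0.$$
Rounding the coordinates to $O(\log N)$ bits changes the weights by factors $1\pm o(1)$, which is harmless below.

**A trial.** A trial has a threshold $t\in\{0,\dots,d_0\}$ and a rate $\pi\in\{2^{-i}:1\le i\le\log_2N+2\}$. Starting from the empty set, insert each $x_p$ independently with probability $\pi$. Then do the following for each $p'\in P'$.

1. Insert a set $Z$ of $m=\lceil N^{1/2+2\delta-\delta t/d_0}\rceil$ copies of $z_{p'}$.
2. Find the two vertices with the least ratio $w_G(\{x\},X\setminus\{x\})/\deg_G(x)$. For each that is of the form $x_p$, record the pair $(p,p')$.
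3. Delete $Z$.

The ratios are kept in a heap, at logarithmic cost per change of $G$. At most $2N$ points are present at any time, and a trial makes $O(N^{3/2+2\delta})$ updates. Its expected time is therefore $\widetilde O(N^{2-\zeta/2})$.

We run $\lceil100N^{1/\Delta}\rceil$ trials for every $(t,\pi)$, which is $N^{o(1)}$ trials in total, and return the closest recorded pair.

**Isolation.** Let $p'$ belong to an optimal pair. For $0\le j\le\Delta$, put $t_j=\mathrm{OPT}+j\Delta$ and $c_j=|\{p:H(p,p')\le t_j\}|$. Since $1\le c_0\le c_\Delta\le N$, some $j\ge1$ has $c_j\le N^{1/\Delta}c_{j-1}$.

Take $t=t_j$ and $1/(4c_j)<\pi\le1/(2c_j)$. With probability at least $c_{j-1}\pi(1-c_j\pi)\ge N^{-1/\Delta}/8$, one inserted point $x^*=x_{p^*}$ has $H(p^*,p')\le t-\Delta$, and all other inserted $x_p$ have $H(p,p')>t$. We condition on this event, and consider the moment when $Z$ has been inserted for this $p'$.

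The total weight between $x_p$ and $Z$ is
$$W_p\in[1,2]\cdot N^{\delta(H(p,p')-t)/d_0}.$$
Since $d_0=O(\log N)$ and $\Delta\to\infty$, we have $W_{p^*}=o(1)$, while $W_p\ge1$ for every other inserted point. In particular, $\Phi_F(\{x^*\})=o(1)$.

**The spectral gap.** Let $\varphi\in\mathbb R^X$ satisfy $\varphi(x^*)=0$ and $\sum_{z\in Z}\varphi(z)=0$. We keep only the edges that meet $Z$. The cross terms vanish, so
$$\varphi^\top\mathsf L_F\varphi\ge\sum_{z\in Z}\mu_z\varphi(z)^2+\sum_pW_p\,\varphi(x_p)^2\ge\tfrac13\,\varphi^\top D_F\varphi.$$
The last step uses $\mu_{x_p}=1+W_p+o(1)\le3W_p$ for $p\ne p^*$. These vectors $\varphi$ form a subspace of codimension two, so $\lambda_3(F)\ge1/3$.

Next, we show that the optimal two-way partition separates exactly $x^*$ from the rest. Let $(S_1,S_2)$ be optimal, with $x^*\in S_1$. Its conductance is $o(1)$. Suppose that $S_1'=S_1\setminus\{x^*\}$ is non-empty. Then $\mathrm{vol}_F(S_1')\ge\max\{1,\mathrm{vol}_F(S_1)/3\}$, and its cut exceeds that of $S_1$ by at most $o(1)$. The three sets $\{x^*\}$, $S_1'$ and $S_2$ would all have cut-to-volume ratio $o(1)$, contradicting Lemma A.2.

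**Recovering the pair.** With probability at least $9/10$, we therefore have $\Phi_G(\{x^*\})=o(1)$ and $\lambda_3(G)=\Omega(1)$. By Lemma A.2, at most two vertices of $G$ have ratio below $\lambda_3(G)/2$, and $x^*$ is one of them. The trial then records $(p^*,p')$, whose distance is at most $\mathrm{OPT}+\Delta^2$. The repetitions raise the success probability above $0.9$, which completes the proof. ∎
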